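\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{The Limit of Kernel Density Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel Sinkhorn--Knopp (KSK) algorithm of Park, Hao, Niu and Hu normalizes Hi-C data by repeatedly reweighting the observed contacts with a kernel estimate of their marginal density. It was proposed as a way to balance a two-dimensional kernel density estimate. We show that it solves a different problem. For a fixed continuous, positive, positive definite kernel and any continuous positive input density, the reweighted marginal converges to the minimum-energy measure of the kernel. For the Gaussian kernel on $[0,1]$ with bandwidth at most $1/2$, the estimated bias diverges on every data set, and a tolerance of $1\%$ is never met. If this bandwidth is fixed and the data are a large sample from such a density, the weight gathers at finitely many loci, and eventually on a number of observations that does not grow with the sample size. If instead the positive definite kernel is doubly stochastic, KSK estimates the true weights consistently at any fixed bandwidth, provided the number of iterations tends to infinity more slowly than the sample size.
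\end{abstract}

\section{Introduction}

A positive matrix can be made doubly stochastic by rescaling its rows and columns, and the rescaling can be found by repeatedly dividing by the current marginals \citep{Sinkhorn64}. In genomics this is a standard way to remove locus-specific biases from Hi-C contact matrices \citep{Imakaev12}. At high resolution most entries of such a matrix are zero, so it is attractive to smooth the marginals before dividing by them.

\citet{Park25} turned this idea into the kernel Sinkhorn--Knopp (KSK) algorithm. It keeps one weight for each observed contact and needs only one-dimensional kernel estimates. Their analysis identifies KSK with the exact Sinkhorn iteration applied to a two-dimensional kernel density estimate. From this they conclude that KSK converges for every kernel of infinite support, and that with a Gaussian kernel it estimates the bias at rate $N^{-1/3}$ from $N$ contacts.

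The two iterations are different, however, because reweighting does not commute with smoothing. This raises the question of what KSK converges to. Several things make it hard to answer with the usual tools. First, the equation that the algorithm tries to solve may have no solution. Second, stability results for balancing, including recent ones such as \citet{Duan26}, concern the exact scaling of a given input. Third, each weight is shared by two loci, and for this reason the natural objective function can increase during the iteration.

In this paper we answer the question. Our main tool is an inequality, valid for every input, which shows that KSK with a continuous, positive, positive definite kernel is a method for minimizing the energy of the marginal. For a continuous positive input density, the marginal therefore converges to a measure determined by the kernel alone. For the Gaussian kernel this measure has finitely many atoms. At a fixed Gaussian bandwidth $h\le1/2$, we show that the same collapse occurs on large random samples, and that after polynomially many iterations a bounded number of contacts carry almost all the weight. The inequality also suggests a remedy, which is to balance the kernel before using it. After this change KSK has no smoothing bias in the limit, and with a growing but sublinear number of iterations it is consistent without any shrinking of the bandwidth.

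\section{Minimum-Energy Measures}
\subsection{Background}

A \emph{kernel} in this paper is a continuous, symmetric, strictly positive function $K$ on $[0,1]^2$. Its extreme values are $K_{\min}$ and $K_{\max}$, and $\kappa=K_{\max}/K_{\min}$. For finite signed measures on $[0,1]$, write
\[
K\sigma(x)=\int K(x,y)\,\sigma(dy),\qquad \langle\sigma,\sigma'\rangle=\int K\sigma\,d\sigma',\qquad I(\sigma)=\langle\sigma,\sigma\rangle .
\]
We call $I(\sigma)$ the energy of $\sigma$. The kernel is \emph{positive semidefinite} if $I\geq0$, and \emph{positive definite} if $I(\sigma)>0$ for all $\sigma\neq0$. It is \emph{doubly stochastic} if $K\lambda=1$, where $\lambda$ is Lebesgue measure on $[0,1]$. The Gaussian kernel is $K(x,y)=\varphi_h(x-y)$, where $\varphi_h$ is the $N(0,h^2)$ density. It is positive definite, but it is not doubly stochastic, because it loses mass across the endpoints.

A positive definite kernel has a unique probability measure $\nu$ of minimum energy $I_*=I(\nu)$. It satisfies
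\begin{equation}\label{eq:frostman}
K\nu\geq I_*\ \text{ on }[0,1],\qquad K\nu=I_*\ \text{ on the support of }\nu;
\end{equation}
see Appendix~\ref{sec:classical}. We measure the distance from a probability measure $m$ to $\nu$ in two ways:
\[
\E(m)=\log\frac{I(m)}{I_*},\qquad \Delta(m)=\log\frac1{I_*\,Q(m)},\quad\text{where } Q(m)=\int\frac{dm}{Km}.
\]
Both are nonnegative, and $\E(m)\to0$ if and only if $m\to\nu$ weakly. The numbers $Q(m)$ and $1/I(m)$ are the diversities of orders $0$ and $2$ in the terminology of \citet{LM16} and \citet{LR21}, who proved that the diversities of all orders have a common maximum. The measure $\nu$ also governs high minima of Gaussian processes. In that setting \citet{CS18} showed that its support is finite for a class of analytic kernels that includes the Gaussian.

\subsection{Related Iterations}

Two limiting cases of KSK are well understood. Without smoothing it is the symmetric Sinkhorn iteration. When every contact joins a locus to itself, it is an instance of the image space reconstruction algorithm of \citet{DM86}, whose convergence in finite dimensions was proved by \citet{Eggermont90}. Its first two steps are then the multiplicative bias correction of \citet{JLN95}.

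We borrow two ideas from this literature. One is to telescope the relative entropy from a reference point, as in \citet{Eggermont90} and \citet{Leger21}. The other is to take that reference point to be a smoothed version of a singular optimum, which \citet{Chizat22} used to obtain $O(\log t/t)$ rates for mirror descent on measures. The new step is an estimate that links two consecutive iterations of KSK and takes the place of the usual descent property.

\section{Statistical Model}\label{sec:model}

We use the model of \citet{Park25}. The chromosome is the interval $[0,1]$. The contacts $(X_k,Y_k)$, $k\geq1$, are independent and identically distributed (IID) with a continuous, strictly positive, symmetric density $f$ on $[0,1]^2$. There is a unique factorization
\[
f(x,y)=g(x)f^*(x,y)g(y)
\]
in which the bias $g$ is continuous and positive and $f^*$ has uniform marginals. We write $\pi^*$ for the measure with density $f^*$. If $g$ were known, one would normalize the data by giving the $k$th contact the weight
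\[
w_k^\circ=\frac1{g(X_k)g(Y_k)} .
\]

An \emph{input} is any nonzero, finite, symmetric measure $\mu$ on $[0,1]^2$, so binned counts are included. The \emph{population input} is $f(x,y)\,dx\,dy$. The \emph{sample input} is
\[
\mu_N=\frac1{2N}\sum_{k=1}^N\left(\delta_{(X_k,Y_k)}+\delta_{(Y_k,X_k)}\right).
\]
These two terms always refer to a density $f$ as above.

\section{Balancing Algorithms}
\subsection{Kernel Sinkhorn--Knopp}

Algorithm~\ref{alg:ksk} is Algorithm 4 of \citet{Park25}, written for a general input. (The inequality in their loop condition is printed in the opposite direction, which we read as a misprint.) On the sample input, the weight of the $k$th contact is $w_k^{(t)}=\{G_t(X_k)G_t(Y_k)\}^{-1/2}$, so $\sqrt{G_t}$ is the estimate of $g$. We study the whole sequence of iterates, without stopping.

\begin{algorithm}
\caption{Kernel Sinkhorn--Knopp (KSK)}\label{alg:ksk}
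\begin{algorithmic}[1]
\Require Input $\mu$; kernel $K$; tolerance $\varepsilon$
\State $G_0\gets1$
\For{$t=0,1,2,\dots$}
\State $r_t(x)\gets\iint K(x,y)\,\{G_t(y)G_t(z)\}^{-1/2}\,\mu(dy,dz)$
\State \textbf{if} $\sup_{0\le x\le1}|r_t(x)-1|\leq\varepsilon$ \textbf{then return} $G_t$
\State $G_{t+1}\gets G_t\,r_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The difference from the exact iteration appears in the first step. In the two-dimensional kernel estimate, the exact iteration and KSK replace the term $K(x,X_k)K(y,Y_k)$ by, respectively,
\[
\frac{K(x,X_k)K(y,Y_k)}{\sqrt{r_0(x)r_0(y)}}\qquad\text{and}\qquad\frac{K(x,X_k)K(y,Y_k)}{\sqrt{r_0(X_k)r_0(Y_k)}} .
\]
The first changes the shape of each bump, while the second changes only its height.

Write the reweighted input $\{G_t(x)G_t(y)\}^{-1/2}\mu(dx,dy)$ as $M_t\pi_t$, where $M_t>0$ and $\pi_t$ is a probability measure. Let $m_t$ be the marginal of $\pi_t$. Then $r_t=M_tKm_t$, and
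\begin{equation}\label{eq:step}
M_{t+1}\,\pi_{t+1}(dx,dy)=\frac{\pi_t(dx,dy)}{\sqrt{Km_t(x)\,Km_t(y)}} .
\end{equation}
With $\Lambda_t=t^{-1}\sum_{j<t}\log Km_j$, we also have
\begin{equation}\label{eq:gibbs}
G_t\propto e^{t\Lambda_t},\qquad \pi_t(dx,dy)\propto e^{-t\{\Lambda_t(x)+\Lambda_t(y)\}/2}\,\mu(dx,dy).
\end{equation}

\subsection{Balancing the Kernel}\label{sec:repair}

The modification we propose is to run Algorithm~\ref{alg:ksk} with a kernel that is both positive definite and doubly stochastic. Any positive definite kernel gives one: replace it by $d(x)K(x,y)d(y)$, where $d$ is its own balancing function. This normalization has been used for other purposes in manifold learning \citep{LCK21}. An explicit choice is the reflected Gaussian kernel
\[
\sum_{j\in\mathbb Z}\{\varphi_h(x-y+2j)+\varphi_h(x+y+2j)\}=1+2\sum_{j\geq1}e^{-\pi^2j^2h^2/2}\cos(\pi jx)\cos(\pi jy).
\]

\section{Theoretical Results}

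We begin with the inequality on which the limit theorems rest. Here $\KL$ denotes relative entropy. All proofs are in the appendix.

\begin{theorem}\label{th:ineq}
Let $K$ be positive definite and let $\mu$ be any input. For every symmetric probability measure $\pi'$ on $[0,1]^2$, with marginal $m'$, and all $0\leq t<T$,
\[
2\KL(\pi'\|\pi_T)+\sum_{j=t}^{T-1}\Delta(m_j)\ \leq\ 2\KL(\pi'\|\pi_t)+\E(m_t)+(T-t)\,\E(m').
\]
Moreover, $0\le\E(m)\leq(1+\kappa)\Delta(m)$ for every probability measure $m$.
\end{theorem}

Thus, if some reweighting of the input has nearly minimal energy, so do the iterates on average. The uniform distribution, which is the intended target, does not appear in the inequality. The next theorem identifies the limit for the population input.

\begin{theorem}\label{th:pop}
Let $K$ be positive definite, and run KSK on the population input. Then, weakly,
\[
m_t\to\nu\qquad\text{and}\qquad\pi_t\to a(x)f(x,y)a(y)\,\nu(dx)\nu(dy),
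\]
where $a$ is the unique positive continuous solution of $a(x)\int f(x,y)a(y)\,\nu(dy)=1$. Both $r_t$ and $G_t^{1/t}$ converge uniformly to $K\nu/I_*$. The sequence $\E(m_t)$ is eventually nonincreasing, and it is $O(\log t/t)$ if $K$ is Lipschitz.
\end{theorem}

So KSK does scale $f$, but to the marginal $\nu$. When $\nu$ has finite support, the limit is a matrix scaling on a grid chosen by the kernel. This happens for the Gaussian kernel, where part of the failure can be seen on every data set.

\begin{theorem}\label{th:never}
Let $K$ be the Gaussian kernel with $0<h\leq1/2$. For every input and every $t\ge0$,
\[
\sup_{0\leq x\leq1}|r_t(x)-1|>0.01\qquad\text{and}\qquad\frac{\max G_t}{\min G_t}\geq e^{h^2t/24}.
\]
\end{theorem}

With tolerance $\varepsilon\leq0.01$ the algorithm therefore never stops, and no rescaling of $G_t$ converges uniformly to a positive function. Hence Corollary 1 of \citet{Park25} does not hold for this kernel. Their argument for the $N^{-1/3}$ rate concerns the exact balancing function of the two-dimensional estimate, so it does not apply to KSK. Their convergence theorem for the exact iteration is not affected.

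Theorem~\ref{th:never} is proved by looking near an endpoint, and one might hope that the damage stays there. Our main result shows that it reaches the whole chromosome.

\begin{theorem}\label{th:collapse}
Let $K$ be the Gaussian kernel with a fixed bandwidth $0<h\leq1/2$, so that $\nu$ has finite support. Run KSK on the sample input. The following hold almost surely.
\begin{enumerate}[(a)]
\item If $N$ and $t$ tend to infinity in any manner, then $m_t\to\nu$ weakly.
\item For all large $N$ and all $t\geq N^A$, the $k_0$ largest of the weights $w_1^{(t)},\dots,w_N^{(t)}$ make up at least a fraction $1-e^{-\sqrt t}$ of the total weight. The constants $A$ and $k_0$ depend only on $h$.
\end{enumerate}
\end{theorem}

In the long run, then, the normalized map consists of peaks whose positions are fixed by the bandwidth, and deeper sequencing does not raise the bound on the number of contacts used. We next determine which kernels give the intended answer.

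\begin{theorem}\label{th:which}
Let $K$ be a kernel, and run KSK on the population input.
\begin{enumerate}[(a)]
\item If $m_t\to\lambda$ weakly for every $f$, then $K$ is positive semidefinite and is a constant multiple of a doubly stochastic kernel.
\item If $K$ is positive definite and doubly stochastic, then for every $f$ we have $\KL(\pi^*\|\pi_t)\to0$ and $G_t^{-1/2}\to1/g$ in $L^1[0,1]$.
\end{enumerate}
\end{theorem}

The limit in (b) is $f^*$ itself, with no smoothing, however wide the kernel is. This carries over to samples.

\begin{theorem}\label{th:consistent}
Let $K$ be a fixed positive definite, doubly stochastic kernel, and run KSK on the sample input. If $t=t_N$ satisfies $t_N\to\infty$ and $t_N/N\to0$, then
\[
\frac1N\sum_{k=1}^N\left|w_k^{(t)}-w_k^\circ\right|\to0\qquad\text{in probability}.
\]
\end{theorem}

No smoothness beyond continuity is assumed of $g$ or $f^*$. The number of iterations takes over the role usually played by the bandwidth.

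These results have limits. Theorem~\ref{th:never} holds for every $h\le 1/2$, but the limit theorems keep the kernel fixed, and we give no estimation rates for $h\to0$. The collapse may be very slow when $h$ is small, so it does not conflict with the good performance of finitely many iterations in the simulations of \citet{Park25}. We also do not prove that the individual weights converge when $N$ is fixed.

\section{Examples}
\subsection{Convolution Kernels}

If $K(x,y)=k(x-y)$ with $k$ even, the derivative of $K\lambda$ is $k(x)-k(1-x)$. By Theorem~\ref{th:which}(a), no such kernel with $k(1)<k(0)$ balances every density.

The form of the failure depends on the kernel. For the Laplace kernel $e^{-|x-y|/h}$, the measure $\nu=(\lambda+h\delta_0+h\delta_1)/(1+2h)$ has constant potential $K\nu$ and is the minimizer \citep{AMS14}. The limiting marginal is then uniform apart from two atoms at the endpoints.

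For the Gaussian kernel with $h=1/2$, the potential of $(\delta_0+\delta_1)/2$ is proportional to $e^{-v^2/2}\cosh v$, where $v=2x-1$. This is smallest at $v=\pm1$, so $\nu=(\delta_0+\delta_1)/2$. All the weight moves to the four corners of the square.

\subsection{A Step That Increases the Energy}

Take four distinct loci $x_1,\dots,x_4$. Give each of the contacts $\{x_1,x_2\}$ and $\{x_2,x_3\}$ mass $\theta/2$, and give $\{x_4,x_4\}$ mass $1-\theta$, where $0<\theta<1$. Use the kernel $e^{-(x-y)^2/2h^2}$. As $h\to0$, the energy tends to $\frac38\theta^2+(1-\theta)^2$, whose unique minimizer is $\theta=8/11$. In the same limit, one step of KSK sends every $\theta$ to $2\sqrt2/(1+2\sqrt2)\neq8/11$. So for small $h$, the step from $\theta=8/11$ increases the energy.

\section{Appendix}
\subsection{Lemmas and Proofs}
\subsubsection{Proof of Theorem~\ref{th:ineq}}

\begin{lemma}\label{lem:basic}
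Let $m$ be a probability measure and $\phi$ a bounded measurable function. For every kernel,
\begin{equation}\label{eq:schur}
I(\phi m)\leq\int\phi^2\,Km\,dm-K_{\min}\Var_m(\phi).
\end{equation}
If $K$ is positive definite, then for every finite signed measure $\sigma$,
\begin{equation}\label{eq:dual}
\int\frac{(K\sigma)^2}{Km}\,dm\leq I(\sigma),
\end{equation}
and furthermore
\begin{equation}\label{eq:sup}
I(m-\nu)\le K_{\max}\,\E(m),\qquad\|\log Km-\log K\nu\|_\infty\leq\kappa\sqrt{\E(m)} .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry of $K$,
\[
I(\phi m)=\int\phi^2Km\,dm-\frac12\iint K(x,y)\{\phi(x)-\phi(y)\}^2\,m(dx)m(dy),
\]
which gives \eqref{eq:schur}. With $\phi=K\sigma/Km$, we obtain \eqref{eq:dual} from
\[
0\leq I(\sigma-\phi m)\leq I(\sigma)-2\int\phi K\sigma\,dm+\int\phi^2Km\,dm=I(\sigma)-\int\frac{(K\sigma)^2}{Km}\,dm .
\]
By \eqref{eq:frostman}, $I(m-\nu)\leq I(m)-I_*\leq I(m)\E(m)\le K_{\max}\E(m)$. The Cauchy--Schwarz inequality then gives $|Km(x)-K\nu(x)|=|\langle\delta_x,m-\nu\rangle|\leq K_{\max}\sqrt{\E(m)}$. Both potentials are at least $K_{\min}$, so \eqref{eq:sup} follows.
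\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ineq}]
We start with the last statement. Let $Q=Q(m)$ and $v=1/(Q\,Km)$, so that $vm$ is a probability measure. By \eqref{eq:schur}, $I_*\leq I(vm)\leq1/Q-K_{\min}\Var_m(v)$. Hence $\Delta(m)\geq0$, and
\[
I(m)-\frac1Q=\int(v-1)^2Km\,dm\leq K_{\max}\Var_m(v)\leq\kappa\left(\frac1Q-I_*\right).
\]
Dividing by $I_*$ and using Bernoulli's inequality, $e^{\E(m)}\leq1+(1+\kappa)(e^{\Delta(m)}-1)\leq e^{(1+\kappa)\Delta(m)}$.

For the main inequality we may assume $\KL(\pi'\|\pi_t)<\infty$. By \eqref{eq:step}, the symmetry of $\pi'$ and Jensen's inequality,
\[
\KL(\pi'\|\pi_{j+1})-\KL(\pi'\|\pi_j)=\int\log Km_j\,dm'+\log M_{j+1}\leq\log\langle m_j,m'\rangle+\log M_{j+1}.
\]
Sum over $j$, and group each normalizing constant with the inner product from the following step:
\begin{equation}\label{eq:telescope}
\KL(\pi'\|\pi_T)-\KL(\pi'\|\pi_t)\leq\log\langle m_t,m'\rangle+\sum_{j=t}^{T-2}\log\left(M_{j+1}\langle m_{j+1},m'\rangle\right)+\log M_T .
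\end{equation}
Both marginals of $\pi_j$ equal $m_j$. So \eqref{eq:step}, the Cauchy--Schwarz inequality and \eqref{eq:dual} give
\[
M_{j+1}\langle m_{j+1},m'\rangle=\iint\frac{Km'(x)}{\sqrt{Km_j(x)}}\cdot\frac1{\sqrt{Km_j(y)}}\,\pi_j(dx,dy)\leq\sqrt{I(m')\,Q(m_j)} .
\]
Twice the $j$th summand in \eqref{eq:telescope} is therefore at most $\E(m')-\Delta(m_j)$. The Cauchy--Schwarz inequality also gives $\langle m_t,m'\rangle^2\le I(m_t)I(m')$ and $M_T\leq Q(m_{T-1})$, that is,
\[
2\log\langle m_t,m'\rangle\leq\E(m_t)+\E(m')+2\log I_*,\qquad2\log M_T\leq-2\Delta(m_{T-1})-2\log I_* .
\]
Adding these bounds and using $\Delta(m_{T-1})\geq0$ completes the proof.
\end{proof}

We will use the following consequence several times. Partition $[0,1]$ into intervals $B_1,\dots,B_n$ of equal length. Let $e_n$ be the largest oscillation of $K/K_{\min}$ on a square $B_i\times B_j$. Then $e_n\to0$, and $e_n=O(1/n)$ for a Lipschitz kernel. If every $B_i\times B_i$ has positive mass, take
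\[
\pi'=\sum_i\nu(B_i)\,\pi_0(\,\cdot\mid B_i\times B_i).
\]
Since $m'(B_i)=\nu(B_i)$, we have $\E(m')\leq e_n$. Also $\E(m_0)\leq\log\kappa$. Theorem~\ref{th:ineq} gives
\begin{equation}\label{eq:avg}
\frac1T\sum_{j<T}\E(m_j)\leq(1+\kappa)\left\{e_n+\frac{\log\kappa-2\min_i\log\pi_0(B_i\times B_i)}T\right\}.
\end{equation}

\subsubsection{Proof of Theorem~\ref{th:pop}}

\begin{lemma}\label{lem:mono}
Let $K$ be positive definite. For each $c>0$ there is $\eta>0$ such that, if $\pi_t\geq c\,m_t\otimes m_t$ and $\E(m_t)\leq\eta$, then $\E(m_{t+1})\leq\E(m_t)$.
\end{lemma}

\begin{proof}
Write $m=m_t$, $\pi=\pi_t$ and $u=\sqrt{Km/I(m)}$, so that $\int u^2dm=1$ and $u^2\leq\kappa$. Put
\[
\gamma=u(x)u(y),\qquad\beta=\tfrac12\{u(x)-u(y)\}^2,\qquad\omega=\gamma^{-1}-1,
\]
and note that $\gamma+\beta=\{u(x)^2+u(y)^2\}/2$. The marginal of $\pi/\gamma$ is $s\,m_{t+1}$ for some $s>0$. It also equals $(1+\phi)m$, where $\phi(x)$ is the conditional mean of $\omega$ given $x$ under $\pi$. By \eqref{eq:schur}, Jensen's inequality and the symmetry of $\pi$,
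\begin{align*}
1+s^2\frac{I(m_{t+1})}{I(m)}-2s&=2\int(u^2-1)\phi\,dm+\frac{I(\phi m)}{I(m)}\\
&\leq\int\left\{2(\gamma+\beta-1)\omega+(\gamma+\beta)\omega^2\right\}d\pi\\
&=\int\left\{\beta(\gamma^{-2}-1)-\frac{(1-\gamma)^2}\gamma\right\}d\pi .
\end{align*}
The left side is at least $1-I(m)/I(m_{t+1})$, whatever the value of $s$. It suffices to show that the last integral is not positive.

By \eqref{eq:frostman} and \eqref{eq:sup}, $\log u^2\geq-\kappa\sqrt\eta-\eta$. Hence $\gamma^{-2}-1\leq c/(2\kappa)$ if $\eta$ is small enough. Also $\int\beta\,d\pi\leq2\Var_m(u)$, so the first term contributes at most $(c/\kappa)\Var_m(u)$. For the second term, integrating first in $x$,
\[
\int\frac{(1-\gamma)^2}\gamma\,d\pi\geq\frac c\kappa\iint\{1-u(x)u(y)\}^2m(dx)m(dy)\geq\frac c\kappa\Var_m(u)\int u^2\,dm=\frac c\kappa\Var_m(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pop}]
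We can write $\pi_t=f(x,y)\,b_t(dx)b_t(dy)$, where $b_t$ is a measure with total mass between $f_{\max}^{-1/2}$ and $f_{\min}^{-1/2}$. Then $m_t=(fb_t)\,b_t$, where $fb_t(x)=\int f(x,y)\,b_t(dy)$. It follows that $\pi_t\geq(f_{\min}/f_{\max})^2\,m_t\otimes m_t$ for all $t$.

Apply \eqref{eq:avg} with $n=T$, so that $\pi_0(B_i\times B_i)\geq f_{\min}/T^2$. The average of $\E(m_j)$ over $j<T$ is $O(e_T+\log T/T)$. Some $\E(m_t)$ is therefore below the threshold in Lemma~\ref{lem:mono}, and the sequence is nonincreasing from then on. Hence $\E(m_T)=O(e_T+\log T/T)$. In particular $m_t\to\nu$ weakly and $Km_t\to K\nu$ uniformly.

Suppose $b_t\to b$ weakly along a subsequence. Then $fb_t\to fb$ uniformly, so $b=a\nu$ with $a=1/(fb)$. This $a$ is positive and continuous, and it solves the stated equation. If $a'$ is another solution, then for each $x$ the ratio $a'(x)/a(x)$ is an average of $a/a'$ under a probability measure with the same support as $\nu$. Let $R_-$ and $R_+$ be the minimum and maximum of $a/a'$ on that support. If $R_-<R_+$, we get both $1/R_-<R_+$ and $1/R_+>R_-$, a contradiction. So $R_-=R_+=1$, and $a'=a$ everywhere. Thus $b_t\to a\nu$, which gives the limit of $\pi_t$.

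Finally, \eqref{eq:step} and \eqref{eq:frostman} give $M_t\to1/I_*$. So $r_t\to K\nu/I_*$ uniformly, and the geometric means $G_t^{1/t}$ have the same limit.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:never}}

\begin{proof}
Each $r_t$ has the form $r=K\sigma$ for a nonzero nonnegative measure $\sigma$ on $[0,1]$. Let $q=6/5$, $\delta=\sqrt{2\log q}<2/3$ and $x_j=j\delta h$. Then $x_0,\dots,x_3\in[0,1]$. For $y\geq0$ we have
\[
q^{j^2}K(x_j,y)=K(0,y)\,\zeta^j,\qquad\zeta=e^{\delta y/h}\geq1 .
\]
Since $\zeta^3-9\zeta^2+24\zeta-16=(\zeta-1)(\zeta-4)^2\geq0$, integration against $\sigma$ gives
\[
q^9\,r(x_3)+24q\,r(x_1)\geq9q^4\,r(x_2)+16\,r(x_0).
\]
Now $q^9+24q<33.96$ and $9q^4+16>34.66$. If $|r-1|\leq0.01$ at these four points, the left side is less than $34.30$ and the right side is greater than $34.31$. This proves the first claim.

For the second, let $\ell(\xi)=\log r(h^2\xi)$ for $\xi\in[0,1]$. Then $\ell(\xi)=-h^2\xi^2/2+\psi(\xi)$, where $\psi(\xi)=\log\int e^{\xi y}\varphi_h(y)\,\sigma(dy)$. The derivatives $\psi'$ and $\psi''$ are the mean and variance of a distribution on $[0,1]$, so $\psi''\leq\psi'$. Therefore $\ell''-\ell'\leq-h^2(1-\xi)$. Multiply by $\xi(1-\xi)$ and integrate by parts to get
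\begin{equation}\label{eq:osc}
\int_0^1(1+2\xi)\,\ell(\xi)\,d\xi-\ell(0)-\ell(1)\geq\frac{h^2}{12}.
\end{equation}
The left side is linear in $\ell$ and is at most $2(\max\ell-\min\ell)$. Summing \eqref{eq:osc} over $r_0,\dots,r_{t-1}$ shows that $\log G_t$ has oscillation at least $h^2t/24$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:collapse}}

Let $K$ be Gaussian with fixed $h\le1/2$. In this proof $c$ and $C$ denote positive constants that depend only on $h$. Let $\mathcal C$ be the closed convex hull in $C[0,1]$ of the functions $\log Km$, where $m$ ranges over probability measures. It contains every $\Lambda_t$. Let $Z=\{x\in[0,1]:K\nu(x)=I_*\}$, which contains the support of $\nu$.

\begin{lemma}\label{lem:analytic}
The derivatives of each order are uniformly bounded on $\mathcal C$, and $Z$ is finite. There is an integer $p\geq1$ such that, for all $x\in[0,1]$, $\Lambda\in\mathcal C$, $s\in\mathbb R$ and $\epsilon>0$,
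\[
\log\frac{K\nu(x)}{I_*}\geq c\,\mathrm{dist}(x,Z)^p,\qquad\lambda\{y:|\Lambda(y)-s|\leq\epsilon\}\leq C\epsilon^{1/p}.
\]
\end{lemma}

\begin{proof}
We have $Km(z)=e^{-z^2/2h^2}\int e^{zy/h^2}\varphi_h(y)\,m(dy)$. On the rectangle $-1<\mathrm{Re}\,z<2$, $|\mathrm{Im}\,z|<h^2$, the integrand has argument in $(-1,1)$ and modulus between $c$ and $C$. So the functions $\log Km$ have uniformly bounded holomorphic extensions to the rectangle. By Montel's theorem the same holds for $\mathcal C$, which is therefore compact in every $C^j[0,1]$.

Inequality \eqref{eq:osc} passes to convex combinations and uniform limits, so no member of $\mathcal C$ is constant. By analyticity, for each $(\Lambda,x)\in\mathcal C\times[0,1]$ some derivative $\Lambda^{(j)}(x)$ with $j\ge1$ is nonzero. By compactness there is $p$ such that $\max_{1\leq j\leq p}|\Lambda^{(j)}(x)|\geq c$ for all $(\Lambda,x)$. Thus the nonnegative analytic function $\log(K\nu/I_*)$ has finitely many zeros, each of order at most $p$. This gives the first inequality.

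Since the derivatives are bounded, $[0,1]$ splits into at most $C$ intervals, on each of which $|\Lambda^{(j)}|\geq c/2$ for some $1\le j\leq p$. Suppose the set $\{|\Lambda-s|\leq\epsilon\}$ has measure $v>0$ in such an interval. It then contains $j+1$ points at mutual distance at least $v/(j+1)$. The divided difference of $\Lambda-s$ at these points has absolute value at least $c/(2\,j!)$ and at most $C\epsilon/v^j$. Since $v\le 1$, we get $v^p\leq C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:collapse}(a)]
We work on the almost sure event that $\mu_N(R)\to\int_Rf$ for all squares $R$ with rational corners. All limits are taken as $\min(N,t)\to\infty$.

\emph{Step 1: concentration near $Z$.} Apply \eqref{eq:avg} with $n$ fixed, and then let $n$ grow. This gives
\begin{equation}\label{eq:cesaro}
\frac1t\sum_{j<t}\E(m_j)\to0 .
\end{equation}
By \eqref{eq:sup}, $\Lambda_t\to\log K\nu$ uniformly. Let $U$ be an open neighborhood of $Z\times Z$. For some $\delta>0$, the function $\log K\nu(x)+\log K\nu(y)-2\log I_*$ is at least $2\delta$ outside $U$, and is at most $\delta$ on some rational square $R$ of positive area. By \eqref{eq:gibbs},
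\begin{equation}\label{eq:conc}
\pi_t(U^c)\leq e^{-t\{\delta-o(1)\}/2}/\mu_N(R)\to0 .
\end{equation}

\emph{Step 2: a nearby reference measure.} Write $Z=\{z_1,\dots,z_L\}$. Partition $[0,1]$ into intervals $A_1,\dots,A_L$, with $z_i$ in the interior of $A_i$ relative to $[0,1]$. Let $P^{(t)}$ be the matrix with entries $\pi_t(A_i\times A_j)$. It lies in the compact set of symmetric nonnegative matrices whose entries sum to one. Let $\Pi$ be the subset with row sums $\nu(\{z_i\})$.

Fix $\epsilon>0$. The matrices $P$ such that $\KL(P'\|P)<\epsilon$ for some $P'\in\Pi$ form an open set containing $\Pi$. By compactness, this set contains every $P$ whose row sums are close enough to $\nu(\{z_i\})$. So there is $\eta\in(0,\epsilon]$, independent of $N$ and $t$, such that it contains $P^{(t)}$ whenever $\E(m_t)\leq\eta$. Call such a time $t$ \emph{good}.

At a good time choose a corresponding $P'$, and set
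\[
\pi'=\sum_{i,j:\,P'_{ij}>0}P'_{ij}\,\pi_t(\,\cdot\mid A_i\times A_j).
\]
This measure is symmetric, $\KL(\pi'\|\pi_t)=\KL(P'\|P^{(t)})<\epsilon$, and $m'(A_i)=\nu(\{z_i\})$. The data processing inequality gives $\pi'(U^c)\log\{1/\pi_t(U^c)\}\leq\epsilon+\log2$. By \eqref{eq:conc}, $\pi'(U^c)\to0$ for every $U$. Hence $m'\to\nu$ and $\E(m')\to0$ along good times.

\emph{Step 3: good times recur.} Fix an integer $\tau\geq4(1+\kappa)\epsilon/\eta$. Choose $T_0$ such that $(\tau+1)\E(m')\leq\epsilon$ for all $N\geq T_0$ and all good $t\geq T_0$. For these $N$ and $t$, Theorem~\ref{th:ineq} gives
\[
\sum_{j=t}^{t+\tau}\E(m_j)\leq(1+\kappa)(2\epsilon+\eta+\epsilon)\leq4(1+\kappa)\epsilon\leq\tau\eta .
\]
So one of $t+1,\dots,t+\tau$ is good. By induction, $\E(m_j)\leq4(1+\kappa)\epsilon$ for all $j\geq t$.

By \eqref{eq:cesaro} there is $T_1\geq2T_0$ such that, for every $N\geq T_1$, the average of $\E(m_j)$ over $j<T_1$ is at most $\eta/2$. Then $[T_0,T_1)$ contains a good time. Hence $\E(m_t)\leq4(1+\kappa)\epsilon$ whenever $\min(N,t)\geq T_1$. Since $\epsilon$ was arbitrary, (a) follows.
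\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:collapse}(b)]
Let $n=\lceil N^{1/3}\rceil$. The probability that some $B_i\times B_i$ contains no observation is at most $n\exp(-f_{\min}N/n^2)$, which is summable in $N$. So almost surely, for large $N$, each of these squares has $\mu_N$-mass at least $1/N$. By \eqref{eq:avg}, \eqref{eq:sup} and Jensen's inequality,
\begin{equation}\label{eq:close}
\|\Lambda_t-\log K\nu\|_\infty\leq CN^{-1/6}\qquad\text{for all }t\geq N .
\end{equation}

Put $\epsilon=N^{-2p}$, $S_k=\Lambda_t(X_k)+\Lambda_t(Y_k)$ and $S_{\min}=\min_{k\le N}S_k$. Call the $k$th observation \emph{active} at time $t$ if $S_k\leq S_{\min}+\epsilon$. By \eqref{eq:gibbs}, the inactive observations carry at most a fraction $Ne^{-t\epsilon/2}$ of the total weight. This is at most $e^{-\sqrt t}$ when $t\geq N^{4p+1}$ and $N$ is large. We take $A=4p+1$. It remains to bound the number of active observations.

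Some observation has both coordinates within $1/n$ of a point of $Z$, so $S_{\min}\leq2\log I_*+CN^{-1/6}$. By \eqref{eq:close} and Lemma~\ref{lem:analytic}, for large $N$ both coordinates of every active observation lie in
\[
V_N=\{x\in[0,1]:\mathrm{dist}(x,Z)\leq N^{-1/(7p)}\}.
\]
On $V_N$, for large $N$, every $\Lambda\in\mathcal C$ is within $\epsilon/4$ of its Taylor polynomial of degree $14p^2$ at the nearest point of $Z$. These polynomials have a bounded number of bounded coefficients. Hence $\mathcal C$ has a deterministic $\epsilon$-net for the supremum norm on $V_N$, consisting of at most $N^C$ members of $\mathcal C$.

Combine this net with a grid of mesh $\epsilon$ for the bounded number $S_{\min}$. We obtain at most $N^B$ deterministic pairs $(\Lambda,s)$, for an integer $B$ depending only on $h$. At each time $t\geq N$, all the active observations lie in a single one of the sets
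\[
\{(x,y):|\Lambda(x)+\Lambda(y)-s|\leq4\epsilon\}.
\]
By Lemma~\ref{lem:analytic} and Fubini's theorem, each such set has probability at most $Cf_{\max}N^{-2}$. With $k_0=B+2$, the probability that one of them contains $k_0$ observations is at most
\[
N^B\,N^{k_0}\,(Cf_{\max}N^{-2})^{k_0}=O(N^{-2}).
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:which}}

\begin{proof}
(a) Take $f(x,y)=v(x)v(y)$, where $v$ is a positive continuous density. Then $\pi_t=m_t\otimes m_t$ and $m_{t+1}\propto(Km_t)^{-1/2}m_t$. Inequality \eqref{eq:schur} holds for every kernel. Together with Jensen's inequality it gives
\[
I(m_{t+1})\leq\left\{\int(Km_t)^{-1/2}\,dm_t\right\}^{-2}\leq I(m_t).
\]
If $m_t\to\lambda$, it follows that $I(\lambda)\leq I(v\lambda)$. Now let $v=1+\epsilon\phi$, where $\phi$ is continuous with integral zero and $\epsilon$ is small and of either sign. We get $\langle\lambda,\phi\lambda\rangle=0$ and $I(\phi\lambda)\geq0$. The first condition says that $K\lambda$ is constant. The two together give $I(\sigma)\geq0$ for every signed measure with a continuous density, and then for every finite signed measure by weak approximation.

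(b) Here $I(m)=1+I(m-\lambda)$ for every probability measure $m$, so $\nu=\lambda$ and $I_*=1$. Theorem~\ref{th:ineq} with $\pi'=\pi^*$ gives $\sum_t\E(m_t)<\infty$. The sequence is eventually nonincreasing by Theorem~\ref{th:pop}, so $t\,\E(m_t)\to0$. Let $d_t^2=I(m_t-\lambda)$. By \eqref{eq:sup}, $\sum_td_t^2<\infty$ and $td_t^2\to0$.

Since $\|Km_j-1\|_\infty^2\leq K_{\max}d_j^2$ and $Km_j\ge K_{\min}$, the functions
\[
H_t=2\log g+\sum_{j<t}(Km_j-1-\log Km_j)
\]
converge uniformly. By \eqref{eq:gibbs}, $\log(d\pi_t/d\pi^*)$ equals $\{u_t(x)+u_t(y)\}/2$ plus a constant, where $u_t=H_t-\sum_{j<t}K(m_j-\lambda)$. Therefore
\[
\KL(\pi^*\|\pi_t)+\KL(\pi_t\|\pi^*)=\int H_t\,d(m_t-\lambda)-\sum_{j<t}\langle m_j-\lambda,m_t-\lambda\rangle .
\]
The integral tends to zero because $m_t\to\lambda$ weakly. The sum has absolute value at most $d_t\sqrt t\,(\sum_jd_j^2)^{1/2}$, which also tends to zero.

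Finally, let $v_t=gG_t^{-1/2}$. Since $M_t\to1$ and $f^*$ is bounded below, Pinsker's inequality gives $\iint|v_t(x)v_t(y)-1|\,dx\,dy\to0$. Hence $\int v_t\,d\lambda\to1$, and integrating out $y$ shows that $v_t\to1$ in $L^1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:consistent}}

\begin{proof}
Let $W=N^{-1}\sum_kw_k^\circ$, which is bounded below and tends to $1$ almost surely. Let $\pi^\circ$ be the probability measure $\mu_N(dx,dy)/\{Wg(x)g(y)\}$, with marginal $m^\circ$. Then
\[
W(m^\circ-\lambda)=\frac1N\sum_{k=1}^Nw_k^\circ\left(\frac{\delta_{X_k}+\delta_{Y_k}}2-\lambda\right).
\]
The summands are IID and have bounded energy. They have mean zero because $f^*$ has uniform marginals. Hence $\E(m^\circ)\leq I(m^\circ-\lambda)=O_P(1/N)$. For fixed $s$ and $t=t_N>s$, Theorem~\ref{th:ineq} gives
\[
2\KL(\pi^\circ\|\pi_t)\leq2\KL(\pi^\circ\|\pi_s)+\E(m_s)+O_P(t/N).
\]

Almost surely, $\mu_N$ converges weakly to the population input. By induction on $s$ and the uniform continuity of $K$, the function $G_s$ computed from $\mu_N$ converges uniformly to its population counterpart. So $\E(m_s)$ and
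\[
\KL(\pi^\circ\|\pi_s)=\iint\log\frac{M_s\sqrt{G_s(x)G_s(y)}}{Wg(x)g(y)}\,\pi^\circ(dx,dy)
\]
converge to the population values of $\E(m_s)$ and $\KL(\pi^*\|\pi_s)$. By Theorems~\ref{th:pop} and~\ref{th:which}(b), these values tend to zero as $s\to\infty$. Therefore $\KL(\pi^\circ\|\pi_t)\to0$ in probability. By Pinsker's inequality, $\pi_t-\pi^\circ\to0$ in total variation, in probability.

The same argument applies to $t_N-1$. So $Km_{t-1}\to1$ uniformly, and $M_t\to1$ by \eqref{eq:step}, both in probability. The quantity $N^{-1}\sum_k|w_k^{(t)}-w_k^\circ|$ is the total variation norm of $M_t\pi_t-W\pi^\circ$, so it tends to zero in probability.
\end{proof}

\subsection{Classical Results}\label{sec:classical}

We have used two known facts. The first gives the factorization in Section~\ref{sec:model} and the balanced kernel in Section~\ref{sec:repair} \citep{Nowosad66,BLN94}. The second is the standard characterization of the minimum-energy measure; see, for example, \citet{AMS14}.

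\begin{theorem}
Let $F$ be continuous, symmetric and strictly positive on $[0,1]^2$. There is a unique positive continuous function $d$ such that $d(x)\int_0^1F(x,y)d(y)\,dy=1$ for all $x\in[0,1]$.
\end{theorem}

\begin{theorem}
Let $K$ be a positive definite kernel. The energy is weakly continuous on the compact set of probability measures on $[0,1]$, and it has a unique minimizer there. A probability measure $\nu$ is the minimizer if and only if $K\nu\geq I(\nu)$ on $[0,1]$. In that case equality holds on the support of $\nu$.
\end{theorem}

\end{document}
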